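\documentclass[aps,prx,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}
\title{All universality classes for slow purification in unitarily invariant processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how a maximally mixed state of dimension $D\to\infty$ is purified by (i) a product of independent random matrices or (ii) a sequence of Born-rule measurements. The same random protocol is repeated at each step, each step contains a Haar unitary or orthogonal matrix, and the purification time diverges. Nothing else is assumed. In the complex case, De Luca, Liu, Nahum and Zhou used replicas to predict one universality class for each problem. We determine all scaling limits of the spectrum, rigorously and without replicas. For each problem the classes correspond bijectively to probability measures on the Kingman simplex, and we identify the exact domain of attraction of every class. The predicted class occurs if and only if a one-step moment ratio $\eta$ tends to zero. The von Neumann entropy and the averaged higher R\'enyi entropies need more: they take their universal forms when $\eta\ln\ln D\to0$, and this rate is optimal. For complex Born-rule dynamics, these conditions on $\eta$ remain sufficient when the Haar unitaries are replaced by any 4-design, but not by an arbitrary 3-design.
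\end{abstract}

\maketitle

\section{Introduction}

This paper is about the spectrum of a long product $M_t=m_t\cdots m_1$ of $D\times D$ random matrices. The factors are either independent random matrices (IRM), or Kraus operators of successive measurements, sampled with Born's rule (BR).

The second case describes a monitored quantum system. A maximally mixed initial state evolves into $\rho_t=M_tM_t^\dagger/\tr M_tM_t^\dagger$. Its purification is tracked by the entropies
\begin{equation}
S_n=\frac{1}{1-n}\ln\tr\rho_t^n,\qquad S_1=-\tr\rho_t\ln\rho_t .
\end{equation}
When scrambling dominates over measurement, purification takes a very long time $t_*$ \cite{GH,FHH,NRSR}.

De Luca, Liu, Nahum and Zhou \cite{DLNZ} argued that the statistics of the entropies then depend only on $x=t/t_*$. They found one set of scaling functions for IRM and another for BR. Both are realized by Ginibre matrices, so we call them the \emph{Ginibre classes}. For unitarily invariant models, their replica argument gives the sufficient condition
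\begin{equation}\label{eq:old}
\overline{e^{-2S_3}}\ll\overline{e^{-S_2}},
\end{equation}
where the overline is an average for a single step. Besides a proof, this leaves three questions. What is the exact condition? What happens when it fails? Does one condition govern all the entropies?

We address these questions for invariant models, real or complex, with identically distributed steps and $D,t_*\to\infty$. Let $a=(a_1,\dots,a_D)$ be the spectrum after one step, let $\mu$ be its law, and let $v(a)=\sum_j(a_j-1/D)^2$. Everything is controlled by
\begin{equation}\label{eq:params}
t_*=\frac1{\overline v},\qquad
\Xi_D(\dd a)=t_*\,v(a)\,\mu(\dd a),\qquad
\eta=t_*\,\overline{\textstyle\sum_j|a_j-1/D|^3}.
\end{equation}

The main result, Theorem~\ref{thm:main}, is that the spectrum has a nontrivial scaling limit exactly when the probability measures $\Xi_D$ converge. Their limit $\Xi$ labels the universality class. Every probability measure on the space of limiting spectra occurs, and different measures give different classes. The Ginibre class is the single point $\Xi=\delta_0$, and it is reached if and only if $\eta\to0$ (Theorem~\ref{thm:ginibre}). The other classes arise in simple protocols. A continuous family of them appears when the number of qubits measured per step is geometrically distributed (Sec.~\ref{sec:examples}).

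Even in the Ginibre class, $S_1$ and the averages of the $S_n$ can diverge. Theorem~\ref{thm:entropy} shows that all $S_n$ with $n\ge1$ converge, with all moments, if
\begin{equation}
\eta\ln\ln D\to0,
\end{equation}
and that this rate cannot be improved. Theorem~\ref{thm:design} extends these sufficient conditions to complex Born-rule dynamics with approximate 4-designs in place of Haar unitaries. We do not treat local circuits with a finite density of measurements.

Other treatments of the Ginibre classes use Fokker--Planck equations for weak measurements \cite{BSC,GLGD}. The real classes are studied in Ref.~\cite{real}, and the Clifford class in Ref.~\cite{cliff}. For independent complex Ginibre factors, the regime $t\asymp D$ was solved in Refs.~\cite{ABK,LWW}. The closest rigorous work is that of Ahn \cite{Ahn}. He proved universality of the top singular values for independent complex invariant factors with $t\asymp D$, assuming that the squared singular values of each factor lie in a fixed interval $[C^{-1},C]$ with probability $1-o(1/D)$. His theorem also follows the overall normalization and allows non-identical factors, neither of which we consider. It excludes projectors and Born's rule, and gives neither necessity nor other limits. Assiotis and Mirsajjadi \cite{AM} constructed the edge limit of Brownian motion on $\mathrm{GL}_D(\mathbb C)$ as a Feller process.

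Several ideas below are borrowed. The form of the classification follows the work of M\"ohle and Sagitov \cite{MS} and Schweinsberg \cite{Sch} on coalescents, with the Ginibre class in the role of Kingman's coalescent. In fixed dimension, the L\'evy--Khintchine formula for invariant products is due to Gangolli \cite{Gan}. The triangular factorization and the spherical transform are standard tools for matrix products \cite{New,KK,Ahn}. The matrices $W_k(p)$ are corners of the ergodic ensembles of Ref.~\cite{OV}, and probing a spectral tail with Gaussian vectors is familiar from randomized linear algebra \cite{HMT}. Our main step is to find a complete family of continuous eigenfunctions that is the same for every $D$ and every model.

\tableofcontents

\section{Spherical descriptions and universality}

We first describe both kinds of process by one transfer operator (Secs.~\ref{sec:irm} and \ref{sec:br}). We then diagonalize it (Sec.~\ref{sec:diag}) and take the scaling limit (Secs.~\ref{sec:class} and \ref{sec:crit}). Two technical lemmas are proved in the appendices.

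Matrices are real ($\beta=1$) or complex ($\beta=2$), and ``Haar'' refers to $\mathrm O(D)$ or $\mathrm U(D)$ accordingly. Gaussian vectors and matrices have independent standard real or complex entries, with $\E|g|^2=1$. We take $D\ge3$, and $D\to\infty$ along any sequence.

\subsection{Products of independent random matrices}\label{sec:irm}

Let $m_i=K_iU_i$, where the $K_i\ne0$ are i.i.d.\ and the $U_i$ are independent Haar matrices. Every right-invariant law on nonzero matrices has this form. The one-step spectrum $a$ is that of $K^\dagger K/\tr K^\dagger K$, and overlines denote averages over its law $\mu$. Put
\begin{equation}\label{eq:A}
A=D\,\frac{U^\dagger K^\dagger KU}{\tr K^\dagger K},\qquad\text{so that}\quad\E A=\I .
\end{equation}
One step takes $\rho$ to a state with the same spectrum as $\sqrt\rho A\sqrt\rho/\tr\rho A$.

\subsection{Measurement processes}\label{sec:br}

Now let each step consist of a Haar matrix followed by a measurement with Kraus operators $K_o$, where $\int K_o^\dagger K_o\,\dd o=\I$. The label $o$ may include a random choice of the measurement itself. Define $a$, $\mu$ and $A$ as above, with $o$ drawn from the density $\tr K_o^\dagger K_o/D$ independently of $U$. This is the Born probability in the maximally mixed state. In the state $\rho$, the Born probability carries the extra factor $\tr\rho A$.

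Set $N=0$ for IRM and $N=1$ for BR. In both cases the transfer operator acts on functions of the spectrum by
\begin{equation}\label{eq:T}
\T f(\rho)=\E\left[(\tr\rho A)^N f\!\left(\frac{\sqrt\rho A\sqrt\rho}{\tr\rho A}\right)\right].
\end{equation}
The spectrum is therefore a Markov chain that depends only on $\beta$, $N$ and $\mu$. Any $\mu$ can be realized. For IRM take $K=\operatorname{diag}(\sqrt{a_j})$. For BR, draw $a$ from $\mu$ and use as Kraus operators the $D$ matrices obtained by cyclically shifting this diagonal.

Spectra of all dimensions lie in the Kingman simplex
\begin{equation}
\nabla=\Big\{p:\ p_1\ge p_2\ge\dots\ge0,\ \sum_jp_j\le1\Big\}.
\end{equation}
We use the $\ell^2$ norm $\|p\|$. Since $p_j\le1/j$, convergence is coordinatewise and $\nabla$ is compact. The sets $\nabla_D=\{p:p_1+\dots+p_D=1\}$ increase with $D$ and have dense union. Let $u_r$ be the flat spectrum of rank $r$. Thus $u_1$ is a pure state and $u_D\to0$. Note that $\|a\|^2=v(a)+1/D$ for $a\in\nabla_D$.

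A \emph{slow invariant model} is a sequence of the above processes, with fixed $\beta$ and $N$ and with $\rho_0=\I/D$, for which $t_*$ in Eq.~\eqref{eq:params} is finite and tends to infinity. We regard $\Xi_D$ as a probability measure on $\nabla$.

\subsection{Eigenfunctions of the transfer operator}\label{sec:diag}

For a positive semidefinite $k\times k$ matrix $W$, let
\begin{equation}\label{eq:r}
r_j(W)=\min\{y^\dagger Wy:\ y_j=1,\ y_i=0\text{ for }i>j\}.
\end{equation}
If $W$ is a Gram matrix, $r_j$ is the squared distance of the $j$th vector from the span of the earlier ones. In particular $r_1=W_{11}$, $r_j\le W_{jj}$ and $\prod_jr_j=\det W$.

Call $z=(z_1,\dots,z_k)$, with $k\ge1$, \emph{admissible} if
\begin{equation}
\sum_jz_j=N,\qquad z_2,\dots,z_k>0,\qquad z_2+\dots+z_k<1/8 .
\end{equation}
Put $f_z(W)=\prod_jr_j(W)^{z_j}$, with $f_z=0$ on singular matrices. This function is homogeneous of degree $N$. For invertible upper triangular $R$, Eq.~\eqref{eq:r} gives $r_j(R^\dagger BR)=|R_{jj}|^2r_j(B)$. Hence
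\begin{equation}\label{eq:mult}
r_j(R^\dagger BR)=r_j(R^\dagger R)\,r_j(B),\qquad f_z(R^\dagger BR)=f_z(R^\dagger R)\,f_z(B).
\end{equation}
The second identity also holds for singular $R$.

With independent Gaussian $k$-vectors $g_i$, define for $p\in\nabla$
\begin{equation}
W_k(p)=\Big(1-\sum_ip_i\Big)\I+\sum_ip_i\,g_ig_i^\dagger,\qquad \phi_z(p)=\E f_z(W_k(p)).
\end{equation}
Then $\phi_z(0)=1$, and $\phi_{(N)}$ is the constant $1$. Finally let
\begin{equation}
h_z(p)=\frac{\phi_z(p)-1}{\|p\|^2}\quad(p\ne0),\qquad
h_z(0)=\kappa(z):=\sum_j\left[\frac{z_j(z_j-1)}{\beta}-(j-1)z_j\right].
\end{equation}
When $\beta=2$ and $z$ is a Young diagram, $\kappa(z)$ is the eigenvalue of the kink generator of Ref.~\cite{DLNZ}. An admissible $z$ can be viewed as a diagram with $N$ boxes and real row lengths, so no replica limit will be needed.

\begin{lemma}\label{lem:mom}
Let $z$ be admissible, of length $k$. Let $B=\I+X$ be one of the following:
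\begin{itemize}
\item $W_k(p)$, with $\sigma=\|p\|$ and $D=\infty$ in the formulas below;
\item $Q^\dagger AQ$ conditioned on $a$, for a fixed $D\times k$ isometry $Q$, with $\sigma^2=v(a)$.
\end{itemize}
The following hold, with constants independent of $D$, $p$ and $a$.

(i) $\E X=0$ and $\E\|X\|^\ell\le C_{k,\ell}\,\sigma^\ell$ for $\ell\ge1$. With $c_D=D^2/[(D-1)(D+2/\beta)]\ge8/9$,
\begin{equation}\label{eq:cov}
\E|X_{ij}|^2=c_D\sigma^2\quad(i\ne j),\qquad \E X_{ii}X_{jj}=\tfrac2\beta c_D\sigma^2(\delta_{ij}-1/D).
\end{equation}

(ii) $\E f_z(B)=1+\sigma^2[\kappa(z)+O(\sigma+1/D)]$, and $\E B_{11}^{-1/8}\le1+C\sigma^2$.

(iii) $\phi_z$ and $h_z$ are continuous on $\nabla$.

(iv) For $p\ne0$, the matrix $W_2(p)$ has $\E r_2<\E r_1=1$. For $\zeta=(N-\frac1{10},\frac1{10})$, we have $\max_\nabla h_\zeta<0$, and $\phi_\zeta$ vanishes exactly at $u_1$.
\end{lemma}

\begin{lemma}\label{lem:dense}
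The functions $\phi_z$, with $z$ admissible, span a dense subspace of $C(\nabla)$.
\end{lemma}

These are proved in Apps.~\ref{app:mom} and \ref{app:dense}. The next lemma is the diagonalization.

\begin{lemma}\label{lem:eig}
For admissible $z$ of length $k\le D$, we have $\T\phi_z=\theta_z\phi_z$ on $\nabla_D$, where
\begin{equation}\label{eq:theta}
\theta_z=\E f_z(Q^\dagger AQ)=\overline{\phi_z(a)}\big/\phi_z(u_D).
\end{equation}
As $D\to\infty$, uniformly over all $\mu$ with $\overline v>0$,
\begin{equation}\label{eq:thetalim}
t_*(\theta_z-1)=\int h_z\,\dd\Xi_D+o(1).
\end{equation}
\end{lemma}

\begin{proof}
If $\rho$ has spectrum $p$, then $W_k(p)$ has the law of $G^\dagger\rho G$, with $G$ a $D\times k$ Gaussian matrix. Write $\sqrt\rho\,G=QR$, with $Q$ an isometry and $R$ upper triangular. Homogeneity and Eq.~\eqref{eq:mult} give
\begin{equation}\label{eq:frame}
\T\phi_z(\rho)=\E f_z(G^\dagger\sqrt\rho A\sqrt\rho\,G)=\E_G\big[f_z(G^\dagger\rho G)\;\E_Af_z(Q^\dagger AQ)\big].
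\end{equation}
By invariance the inner average does not depend on $Q$. This gives the first formula for $\theta_z$. Setting $\rho=\I/D$ gives the second.

Thus $t_*(\theta_z-1)=\int h_z^D\,\dd\Xi_D$, where $h^D_z(a)=[\phi_z(a)/\phi_z(u_D)-1]/v(a)$. On $\{0<v\le\epsilon\}$, both $h^D_z$ and $h_z$ equal $\kappa(z)+O(\sqrt{\epsilon+1/D})$, by Lemma~\ref{lem:mom}(ii) and Eq.~\eqref{eq:theta} for $\mu=\delta_a$. On $\{v>\epsilon\}$ their difference tends to zero uniformly, because $\phi_z(u_D)\to1$. Let $D\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Scaling limit and classification}\label{sec:class}

\begin{theorem}\label{thm:main}
Fix $\beta\in\{1,2\}$ and $N\in\{0,1\}$. For each probability measure $\Xi$ on $\nabla$ there is a unique Feller semigroup $(T^{x\Xi})_{x\ge0}$ on $C(\nabla)$ such that, for all admissible $z$,
\begin{equation}\label{eq:LK}
T^{x\Xi}\phi_z=\exp\left[x\,\Xi(\{0\})\,\kappa(z)+x\int_{p\ne0}\big(\phi_z(p)-1\big)\frac{\Xi(\dd p)}{\|p\|^2}\right]\phi_z .
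\end{equation}
Let $p^\Xi(x)$ be the corresponding process, started at $0$.

(a) If a slow invariant model has $\Xi_D\to\Xi$ weakly, then $(\spec\rho_{\lfloor xt_*\rfloor})_{x\ge0}$ converges in law to $p^\Xi$. The convergence holds in the Skorokhod topology and at any finite set of times.

(b) Every $\Xi$ arises from some slow invariant model. For $x>0$, the law of $p^\Xi(x)$ determines both $x$ and $\Xi$, and it is neither $\delta_0$ nor $\delta_{u_1}$.

(c) Suppose that in a slow invariant model, for some times $t_D$, $\spec\rho_{t_D}$ converges in law to a limit other than $\delta_0$ or $\delta_{u_1}$. Then $t_D/t_*$ converges to some $x\in(0,\infty)$, the measures $\Xi_D$ converge to some $\Xi$, and the limit is the law of $p^\Xi(x)$.
\end{theorem}

The exponent in Eq.~\eqref{eq:LK} equals $x\int h_z\,\dd\Xi$. Its first term comes from the accumulation of many weak steps. The second describes strongly purifying steps, with spectrum $p$, that arrive at rate $\Xi(\dd p)/\|p\|^2$.

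\begin{proof}
\emph{Step 1: an extension principle.} Suppose that Markov operators $P_D$ on $\nabla_D$ satisfy $P_D\phi_z=e_D(z)\phi_z$ for large $D$, and that $e_D(z)\to e(z)$ for each $z$. For a finite sum $f=\sum\alpha_z\phi_z$, put $Pf=\sum\alpha_ze(z)\phi_z$. Then
\begin{equation}\label{eq:ext}
\sup_{\nabla_D}|P_Df-Pf|\to0 .
\end{equation}
Hence $\min f\le Pf\le\max f$ on $\bigcup_D\nabla_D$, and by continuity on $\nabla$. So $P$ is well defined. By Lemma~\ref{lem:dense} it extends uniquely to a positive contraction of $C(\nabla)$ with $P1=1$. Eq.~\eqref{eq:ext} then holds for all $f\in C(\nabla)$.

\emph{Step 2: every $\Xi$ occurs.} Let $L=\lfloor D/2\rfloor$. Define $\iota_D(p)\in\nabla_L$ by keeping the first $L$ coordinates of $p$ and sharing the missing mass equally among them. Then $\|\iota_D(p)-p\|^2\le2/L$ and $v(\iota_D(p))\ge1/L-1/D\ge1/D$. The measure $D^{-2}v^{-1}(\iota_D)_*\Xi$ therefore has mass at most $1/D$. Complete it to a probability measure $\mu$ by an atom at $u_D$. This model has $t_*=D^2$ and $\Xi_D=(\iota_D)_*\Xi\to\Xi$.

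\emph{Step 3: existence and convergence.} Take any slow invariant model with $\Xi_D\to\Xi$. Since $h_z$ is continuous, Eq.~\eqref{eq:thetalim} gives
\[
\theta_z^{\lfloor xt_*\rfloor}\to\exp\Big(x\int h_z\,\dd\Xi\Big).
\]
Step 1, applied to $\T^{\lfloor xt_*\rfloor}$, produces $T^{x\Xi}$. The semigroup law and strong continuity hold on the $\phi_z$, and hence on $C(\nabla)$.

We now use a standard criterion \cite[Thm.~4.2.12]{EK}. Consider Markov chains observed through measurable maps into a compact metric space, with time rescaled by a diverging factor. Suppose that their iterated transition operators converge to a Feller semigroup, uniformly in the starting point, for each continuous function and each rescaled time. If the observed initial points converge, then the observed processes converge in the Skorokhod topology. Eq.~\eqref{eq:ext} and $u_D\to0$ are these hypotheses. A Feller process has no fixed discontinuities, so (a) follows.

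\emph{Step 4: recovering $x$ and $\Xi$.} By Lemma~\ref{lem:mom}(iv), $\E\phi_\zeta(p^\Xi(x))\in(0,1)$. This excludes $\delta_0$ and $\delta_{u_1}$.

The operator $T^\Theta$ is now defined for every finite measure $\Theta$, and $T^{\Theta'+\Theta''}=T^{\Theta'}T^{\Theta''}$. Put $\Theta=x\Xi$. The law of $p^\Xi(x)$ determines all the integrals $\int h_z\,\dd\Theta$, and hence the operators $T^{y\Theta}$ for all $y>0$. We claim that, for continuous $f$ vanishing near $0$,
\begin{equation}\label{eq:inv}
\lim_{y\to0}\frac1y\,T^{y\Theta}f(0)=\int\frac{f(p)}{\|p\|^2}\,\Theta(\dd p).
\end{equation}
This determines $\Theta$ away from $0$. The atom at $0$ is then fixed by $\int h_\zeta\,\dd\Theta$, since $h_\zeta(0)\ne0$. So (b) follows from the claim.

Take $\epsilon$ so small that $f=0$ on $\{\|p\|\le\epsilon\}$. Let $\Theta'$ and $\Theta''$ be the restrictions of $\Theta$ to this set and to its complement. Let $\nu=\|p\|^{-2}\Theta''$, with total mass $|\nu|<\infty$. There is a bounded operator $J$ with $J\phi_z=(\int\phi_z\,\dd\nu)\phi_z$. Indeed, if $\nu\neq0$, apply Step 1 to the one-step operators with $\mu=(\iota_D)_*\nu/|\nu|$ and use Eq.~\eqref{eq:theta}. By density, $Jf(0)=\int f\,\dd\nu$ and $T^{y\Theta''}=e^{y(J-|\nu|)}$. Therefore
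\begin{equation}\label{eq:split}
T^{y\Theta}f(0)=T^{y\Theta'}f(0)+y\int f\,\dd\nu+o(y).
\end{equation}
To bound the first term, evaluate $r_1,r_2$ on $W_2(p)$ and set
\[
\chi(p)=\E\Big[r_1^N\big(1-(r_2/r_1)^{1/40}\big)^4\Big]
=1+\sum_{l=1}^4(-1)^l\binom4l\phi_{(N-l/40,\;l/40)}(p).
\]
The function $s\mapsto\kappa(N-s,s)$ is quadratic and vanishes at $0$, so its fourth difference is zero. Lemma~\ref{lem:mom}(ii) then gives $\chi(p)\le C\|p\|^3$. By Lemma~\ref{lem:mom}(iv), $\chi>0$ away from $0$. Compactness gives $|f|\le C_f\chi$, with $C_f$ independent of $\epsilon$. Applying Eq.~\eqref{eq:LK} to $\chi$, we get
\[
\limsup_{y\to0}\frac1y\big|T^{y\Theta'}f(0)\big|\le C_f\int_{p\ne0}\frac{\chi(p)}{\|p\|^2}\,\Theta'(\dd p)\le C_fC\,x\,\epsilon .
\]
Letting $\epsilon\to0$ in Eq.~\eqref{eq:split} proves Eq.~\eqref{eq:inv}.

\emph{Step 5: there are no other limits.} We have $\E\phi_z(\rho_t)=\theta_z^t\phi_z(u_D)$. If $t_D/t_*\to0$ along a subsequence, all these averages tend to $1$, and the limit is $\delta_0$ by Lemma~\ref{lem:dense}. For large $D$, Lemma~\ref{lem:mom}(iv) gives $0\le\theta_\zeta\le1-c/t_*$ with $c>0$. So if $t_D/t_*\to\infty$ along a subsequence, then $\E\phi_\zeta(\rho_{t_D})\to0$ and the limit is $\delta_{u_1}$. Both cases are excluded.

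By compactness, every subsequence has a further one with $t_D/t_*\to x\in(0,\infty)$ and $\Xi_D\to\Xi$. By Eq.~\eqref{eq:thetalim} and Lemma~\ref{lem:dense}, the limit is the law of $p^\Xi(x)$. By (b), the pair $(x,\Xi)$ does not depend on the subsequence. This proves (c).
\end{proof}

\subsection{The exact criterion for the Ginibre classes}\label{sec:crit}

For Ginibre matrices, the standard Wishart moments give $\overline{\sum a_j^2}\sim2/D$ and $\overline{\sum a_j^3}=O(D^{-2})$. This holds under both rules, since $\tr K^\dagger K$ is independent of $a$. Hence $t_*\sim D$ and $\eta=O(1/D)$. For projectors of rank $r<D$ we have $1/t_*=1/r-1/D$, as in Ref.~\cite{DLNZ}, and $\eta\le1/r$. The next theorem therefore identifies $p^{\delta_0}$ as the common limit of the Ginibre model and the projective models with $r\to\infty$.

\begin{theorem}\label{thm:ginibre}
For a slow invariant model the following are equivalent:

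(i) $(\spec\rho_{\lfloor xt_*\rfloor})_{x\ge0}$ converges in law to $p^{\delta_0}$;

(ii) $\spec\rho_{t_D}$ converges in law to $p^{\delta_0}(x)$ for some times $t_D$ and some $x>0$;

(iii) $\overline{v^2}/\overline v\to0$;

(iv) $\eta\to0$.

\noindent If $t_*=O(D)$, these are also equivalent to Eq.~\eqref{eq:old}. If $t_*/D\to\infty$, then Eq.~\eqref{eq:old} always holds, although every class $\Xi$ occurs in this regime.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, (i) and (ii) each say that $\Xi_D\to\delta_0$. This is (iii), because $\int\|a\|^2\,\dd\Xi_D=\overline{v^2}/\overline v+1/D$.

Put $b_j=a_j-1/D$. Since $\sum|b_j|\le2$, we have $v^2/2\le\sum|b_j|^3\le v^{3/2}$. Averaging and using Cauchy--Schwarz gives
\[
\tfrac12\,\overline{v^2}/\overline v\le\eta\le\big(\overline{v^2}/\overline v\big)^{1/2}.
\]
So (iii) and (iv) are equivalent.

In the same way $\|a\|^4\le\sum a_j^3\le\|a\|^3$ shows that Eq.~\eqref{eq:old} is equivalent to $\overline{\|a\|^4}\ll\overline{\|a\|^2}$. As $\|a\|^2=v+1/D$, this is equivalent to $\overline{v^2}\ll\overline v+1/D$. The last condition is (iii) when $t_*=O(D)$, and it is automatic when $\overline v\ll1/D$. Finally, the models of Step 2 have $t_*=D^2$.
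\end{proof}

Reference~\cite{DLNZ} obtains Eq.~\eqref{eq:old} in the regime $t_*\asymp1/\overline{\|a\|^2}$, that is, $t_*=O(D)$. There its condition is thus necessary as well as sufficient.

\section{Convergence of scaling functions}

For $n>1$, $S_n$ is a continuous map from $\nabla$ to $[0,\infty]$. Theorem~\ref{thm:main} therefore gives its convergence in law in every class. The von Neumann entropy and the averaged entropies are sensitive to the many small eigenvalues, which we bound in Sec.~\ref{sec:tail}. The entropies of the Ginibre classes follow in Sec.~\ref{sec:ent}. We then turn to late times and to designs.

\subsection{The tail of the spectrum}\label{sec:tail}

Let $\tau_k(p)=1-p_1-\dots-p_k$. This is a continuous function on $\nabla$.

\begin{lemma}\label{lem:tail}
There are absolute constants $c_0,C>0$ such that, for every $\mu$ with $\overline v>0$, every $t$, and $1\le k\le c_0/\eta$,
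\begin{equation}
\E_{\rm BR}\,\tau_k(\rho_t)\le e^{-kt/(2t_*)},\qquad
\E_{\rm IRM}\,\tau_k(\rho_t)\le e^{(C-k/18)\,t/t_*}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $k<D$. Let $F(\rho)=\E\,r_{k+1}(G^\dagger\rho G)$, with $G$ Gaussian of size $D\times(k+1)$. Averaging over the last column gives $\tr\rho P$, where $P$ projects off the first $k$ columns of $\sqrt\rho\,G$. Since $P$ has corank at most $k$, we get $\tau_k\le F\le1$.

Write $\sqrt\rho\,G=QR$ and $B=Q^\dagger AQ=\I+X$. Under Born's rule,
\begin{equation}\label{eq:TF}
\T F(\rho)=\E_G\big[r_{k+1}(G^\dagger\rho G)\;\E_A\,r_{k+1}(B)\big].
\end{equation}
If $\rho$ has rank greater than $k$, this follows from Eq.~\eqref{eq:mult}, since $R$ is almost surely invertible. Otherwise both sides vanish.

Let $X'$ be the upper left $k\times k$ block of $X$, and let $\xi=(X_{i,k+1})_{i\le k}$. The trial vector $(-\xi,1)$ in Eq.~\eqref{eq:r} gives
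\begin{equation}\label{eq:trial}
r_{k+1}(B)\le1+X_{k+1,k+1}-\xi^\dagger\xi+\xi^\dagger X'\xi .
\end{equation}
Given $a$, the mean of a product of three entries of $X$ is a symmetric homogeneous cubic in the variables $b_j=a_j-1/D$. Since $\sum b_j=0$, it is a multiple of $\sum b_j^3$. To bound the coefficient, take $a=u_1$. There $\sum b_j^3=(D-1)(D-2)/D^2\ge2/9$, while each entry of $X$ has bounded third moment, by Lemma~\ref{lem:mom}(i) for a $2\times2$ block. So the coefficient is bounded by an absolute constant $C_1$. With Eq.~\eqref{eq:cov},
\begin{equation}\label{eq:rk}
\E\,r_{k+1}(B)\le1-\frac k{t_*}\Big(\frac89-C_1k\eta\Big).
\end{equation}
Take $c_0=1/(9C_1)$ and iterate Eq.~\eqref{eq:TF}. This proves the BR bound.

For IRM, realize both chains, with the same $\mu$, as $\rho_i\propto\sqrt{\rho_{i-1}}A_i\sqrt{\rho_{i-1}}$. The BR law has density
\begin{equation}\label{eq:Z}
Z_t=\prod_{i=1}^t\tr\rho_{i-1}A_i
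\end{equation}
with respect to the IRM law. The number $\tr\rho A$ is a convex combination of diagonal elements of $A$. Jensen's inequality and Lemma~\ref{lem:mom} therefore give
\begin{equation}\label{eq:Zmom}
\E_{\rm IRM}Z_t^{-1/8}\le e^{Ct/t_*},\qquad\E_{\rm IRM}Z_t^2\le e^{Ct/t_*}.
\end{equation}
By $\tau_k\le1$ and H\"older's inequality,
\[
\E_{\rm IRM}\,\tau_k\le\E_{\rm IRM}\big[(\tau_kZ_t)^{1/9}Z_t^{-1/9}\big]\le(\E_{\rm BR}\,\tau_k)^{1/9}\big(\E_{\rm IRM}Z_t^{-1/8}\big)^{8/9}.\qedhere
\]
\end{proof}

\subsection{R\'enyi and von Neumann entropies}\label{sec:ent}

\begin{theorem}\label{thm:entropy}
Consider slow invariant models at time $t=\lfloor xt_*\rfloor$, with $x>0$ fixed.

(a) Almost surely $\sum_jp^{\delta_0}_j(x)=1$, and $S_n(p^{\delta_0}(x))$ has finite moments of all orders for every $n>0$. If $\eta\ln\ln D\to0$, then for each $n\ge1$ the entropy $S_n(\rho_t)$ converges to $S_n(p^{\delta_0}(x))$ in law and with all moments. If $\eta\ln D\to0$, the same holds for each $n>0$.

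(b) These rates are optimal, for each $\beta$ and $N$. For every $c>0$ there are models with:
\begin{itemize}
\item $\eta\ln\ln D\to c$, and $\E S_n(\rho_t)\to\infty$ for all $n>0$ when $x<c/\ln4$;
\item $\eta\ln\ln D\to c$, and $S_1(\rho_t)\to\infty$ in probability when $x<c$;
\item $\eta\ln D\to c$, and $S_n(\rho_t)\to\infty$ in probability when $0<n<1$ and $x<c(1-n)/n$.
\end{itemize}
\end{theorem}

In particular, the scaling functions for the averaged entropies in Ref.~\cite{DLNZ} exist and equal $\E S_n(p^{\delta_0}(x))$. The models in (b) have $\eta\to0$ and $t_*\ll D$, so they satisfy Eq.~\eqref{eq:old}. That condition alone does not ensure convergence to these functions.

\begin{proof}
(a) Let $k_*=\lfloor c_0/\eta\rfloor\to\infty$. For large $D$, Lemma~\ref{lem:tail} gives $\E\tau_k(\rho_t)\le C'e^{-c'k}$ for $k\le k_*$, with positive constants depending on $x$. Since $\tau_k$ is continuous, $p^{\delta_0}(x)$ obeys this bound for all $k$. In particular its coordinates sum to $1$.

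Fix $L\le k_*$. We use $p_{k+1}\le\tau_k$ and $-y\ln y\le\sqrt y$, and treat the eigenvalues beyond $k_*$ by concavity. For $p\in\nabla_D$ and $0<n<1$ this gives
\begin{align}
-\sum_{j>L}p_j\ln p_j&\le\sum_{k=L}^{k_*}\tau_k^{1/2}+\tau_{k_*}\ln D,\\
\sum_{j>L}p_j^n&\le\sum_{k=L}^{k_*}\tau_k^n+D^{1-n}\tau_{k_*}^n .
\end{align}
If $\alpha\ell\ge1$, the $L^\ell$ norm of $\tau_k^\alpha$ is at most $(\E\tau_k)^{1/\ell}$. So for every large $\ell$ the right-hand sides have $L^\ell$ norm $O(e^{-c'L/\ell})+o(1)$. The first line needs $k_*/\ln\ln D\to\infty$, and the second needs $k_*/\ln D\to\infty$. The corresponding tails of $p^{\delta_0}(x)$ have norm $O(e^{-c'L/\ell})$.

The sums over $j\le L$ are bounded continuous functions on $\nabla$. Letting $D\to\infty$ and then $L\to\infty$ gives convergence in law of $S_1$ and of $\tr\rho_t^n$, with bounds on all moments. Since $\tr\rho_t^n\ge1$ for $n<1$, the claim follows for $n\le1$. For $n>1$, convergence in law is already known, and $0\le S_n\le S_1$ bounds the moments.

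(b) First take $\mu=\frac12(\delta_{u_r}+\delta_{u_D})$ with $r=\lceil c^{-1}\ln\ln D\rceil$. Then $t_*\sim2r$ and $\eta\sim1/r$. With probability $2^{-t}$ the state is still maximally mixed. Hence $\E S_n\ge2^{-t}\ln D=(\ln D)^{1-(x/c)\ln4+o(1)}$.

Next take the deterministic spectrum $a=(1-\delta)u_D+\delta u_1$, with $\delta\to0$. Then $t_*\sim\delta^{-2}$, $\eta\sim\delta$ and $A\ge(1-\delta)\I$. By induction $\rho_t\ge\omega\,\I/D$, where
\[
\omega=(1-\delta)^t/Z_t=e^{-(x/\delta)(1+o(1))}/Z_t .
\]
By Eq.~\eqref{eq:Zmom}, $Z_t$ has bounded mean under both rules. Now $S_1\ge\omega\ln D$ by concavity, and $\tr\rho_t^n\ge\omega^nD^{1-n}$. The choices $\delta=c/\ln\ln D$ and $\delta=c/\ln D$ give the last two statements.
\end{proof}

\subsection{Behavior at large $x$}

The late-time law separates the four Ginibre classes. For $\beta=2$ and $N=0$, the rate below is the one quoted in Ref.~\cite{DLNZ} from Ref.~\cite{NRSR}. See Refs.~\cite{BSC,GLGD} for late times in weak-measurement models.

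\begin{proposition}\label{prop:late}
As $x\to\infty$, the variable $\big[\ln S_2(p^{\delta_0}(x))+(1+2N/\beta)x\big]/\sqrt{4x/\beta}$ converges in law to a standard normal. Hence the four processes $p^{\delta_0}$ are distinct, even after a linear rescaling of time.
\end{proposition}

\begin{proof}
Sample $p=p^{\delta_0}(x)$, and then sample $W_2(p)$ with the extra weight $r_1^N$. This weight has conditional mean $1$, so the law of $p$ is unchanged. For $0<s<1/8$, Eq.~\eqref{eq:LK} gives
\[
\E(r_2/r_1)^s=e^{x\kappa(N-s,s)},\qquad\kappa(N-s,s)=\tfrac2\beta s^2-\big(1+\tfrac{2N}\beta\big)s .
\]
Letting $s\to0$ shows that $r_2>0$ almost surely, so $p\ne u_1$. It follows that $Y=\ln(r_2/r_1)$ is Gaussian, with mean $-(1+2N/\beta)x$ and variance $4x/\beta$.

Since $\sum p_j=1$, the Cauchy--Binet formula gives $r_1r_2=\sum_{i<j}p_ip_j|\det(g_i,g_j)|^2$. Before reweighting, each of $r_1$ and $2r_1r_2/(1-\|p\|^2)$ is thus a convex combination of identically distributed variables with finite moments of orders $1$ and $-1/4$. By Jensen's inequality their logarithms are bounded in probability, uniformly in $p$. This survives the reweighting, because $\E r_1^2\le3$.

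Therefore $\ln(1-\|p\|^2)-Y$ is bounded in probability. So $\|p\|\to1$ in probability, and $S_2=-\ln\|p\|^2\sim1-\|p\|^2$. This gives the limit law. The ratio $4/(\beta+2N)$ of variance to drift takes four different values.
\end{proof}

\subsection{Models without unitary invariance}

Eqs.~\eqref{eq:T}, \eqref{eq:frame} and \eqref{eq:TF} hold for Born-rule dynamics with any law of $U$. The parameters $\mu$, $t_*$ and $\eta$ do not depend on that law. Let
\[
\varepsilon=\big\|\E\,U^{\otimes4}\otimes U^{*\otimes4}-\E_{\rm Haar}\,U^{\otimes4}\otimes U^{*\otimes4}\big\|_{\rm op},
\]
so that $\varepsilon=0$ for an exact 4-design.

\begin{theorem}\label{thm:design}
Consider complex Born-rule dynamics from $\rho_0=\I/D$, with i.i.d.\ unitaries that need not be Haar. If $t_*\to\infty$, $\eta\to0$ and $\varepsilon D^5t_*\to0$, then $(\spec\rho_{\lfloor xt_*\rfloor})_{x\ge0}$ converges in law to $p^{\delta_0}$. The implications of Theorem~\ref{thm:entropy}(a) also hold. Convergence to $p^{\delta_0}$ can fail if the design condition is replaced by that of an exact 3-design.
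\end{theorem}

\begin{proof}
The matrices $A-\I$ and $\I$ have Hilbert--Schmidt norm at most $D$. So the mean of a product of at most four entries of $X=Q^\dagger(A-\I)Q$ differs from its Haar value by at most $\varepsilon D^4$, uniformly in $Q$.

For $N=1$ the exponents $z_j$ are positive and sum to $1$, so $f_z(B)\le\tr B$. Hence $f_z(\I+X)$ differs from its quadratic Taylor polynomial, Eq.~\eqref{eq:taylor}, by at most $C\|X\|^3$ on the whole positive cone. Using the Hilbert--Schmidt norm, we have $\E\|X\|^2=O(1/t_*)$ and $\E\|X\|^4=O(\overline{v^2}+\varepsilon D^4)=o(1/t_*)$. By Cauchy--Schwarz, $\E\|X\|^3=o(1/t_*)$. Thus, uniformly in $Q$,
\[
\E f_z(Q^\dagger AQ)=1+\frac{\kappa(z)+o(1)}{t_*}.
\]
Eq.~\eqref{eq:frame} gives $\theta_-\phi_z\le\T\phi_z\le\theta_+\phi_z$ on all states, with constants $\theta_\pm$ of this form. Iterating and using Lemma~\ref{lem:dense}, we find $\sup_\rho|\T^{\lfloor xt_*\rfloor}f-T^{x\delta_0}f|\to0$ for all $f\in C(\nabla)$. The criterion of Step 3 applies to the chain $\rho_t$, observed through its spectrum.

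The mean of the right-hand side of Eq.~\eqref{eq:trial} changes by at most $3k^2\varepsilon D^4=o(k/t_*)$, uniformly in $k<D$. The slack in Eq.~\eqref{eq:rk} absorbs this. So the BR bound of Lemma~\ref{lem:tail} holds for large $D$, and the proof of Theorem~\ref{thm:entropy}(a) applies.

Finally, the multiqubit Clifford group is a 3-design \cite{Webb,Zhu}. With one qubit measured per step in the computational basis, $t_*=D$ and $\eta\le2/D$. All states are mixed stabilizer states, so any limit has $S_2\in\{0\}\cup[\ln2,\infty]$. By Proposition~\ref{prop:late}, such a limit is not $p^{\delta_0}$. (The Clifford limit itself is computed in Ref.~\cite{cliff}.)
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the results with $\V$ qubits, so that $D=2^\V$.

\emph{A transition between classes.} After each Haar unitary, measure $l$ qubits, where $l\in\{0,\dots,\V\}$ has probability proportional to $\alpha^l$, with $0<\alpha<1$ fixed. The outcomes may be forced or sampled with Born's rule. The mean number of measured qubits stays bounded. Here $a=u_{2^{\V-l}}$ and $v=(2^l-1)/D$, so $\Xi_D$ gives $l$ a weight proportional to $\alpha^l(2^l-1)$.

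Since $|a_j-1/D|\le a_1$, we always have $\eta\le\int a_1\,\dd\Xi_D$. For $\alpha\le1/2$ this is $O(1/\V)$. The model is then in the Ginibre class, and Theorem~\ref{thm:entropy}(a) applies to all $n\ge1$. For $\alpha>1/2$, summing the geometric series gives
\begin{equation}
t_*\asymp\alpha^{-\V},\qquad\Xi=\Big(1-\frac1{2\alpha}\Big)\sum_{j\ge0}(2\alpha)^{-j}\,\delta_{u_{2^j}} .
\end{equation}
Purification is still exponentially slow, but each $\alpha\in(1/2,1)$ lies in its own universality class.

\emph{A chain with local gates.} Take $\V$ even. A layer consists of independent Haar two-qubit gates on the even or the odd bonds, each choice having probability $1/2$. By Theorem 5 of Ref.~\cite{BHH}, a circuit of $\ell$ layers has $\varepsilon\le e^{-c\ell}$, with $c>0$ absolute. After every $C\V$ layers, measure between one and $\V/2$ qubits, the same number each time. Counting time in rounds of measurement, $\sqrt D\le t_*\le D$ and $\eta\le D^{-1/2}$. For a large enough absolute constant $C$, Theorem~\ref{thm:design} gives the Born-rule Ginibre scaling forms for all $S_n$ with $n>0$.

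\section{Conclusions and open directions}

For invariant models with identically distributed steps, slow purification is classified by the symmetry index $\beta$, the sampling rule $N$ and one probability measure $\Xi$. This measure can be read off from a single step. The classes of Ref.~\cite{DLNZ} are those in which strongly purifying steps contribute nothing to the purification rate. Several questions remain.

{\bf Finite measurement density:} The circuits of Sec.~\ref{sec:examples} have order $\V$ layers between measurements. The prediction of Ref.~\cite{DLNZ} for the whole weakly monitored phase is not proved here. Eq.~\eqref{eq:frame} suggests studying how a coarse-grained block acts on a fixed number of vectors.

{\bf Small-$x$ series:} We have shown that the scaling functions exist, but we have not proved their replica expansions. It would be useful to derive these from Eq.~\eqref{eq:LK}.

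{\bf Entropies in the other classes:} For $\Xi\ne\delta_0$ we have treated only the laws of $S_n$ with $n>1$. It remains to decide which $\Xi$ give a finite von Neumann entropy on the timescale $t_*$.

\appendix

\section{Moments and expansion around the identity}\label{app:mom}

Here we prove Lemma~\ref{lem:mom}.

(i) Let $y$ be a unit vector. For $B=W_k(p)$, the variable $y^\dagger Xy$ has the law of $\sum_ip_i(|\gamma_i|^2-1)$, with scalar Gaussians $\gamma_i$. By Rosenthal's inequality its $\ell$th absolute moment is at most $C_\ell\|p\|^\ell$.

In the Haar case let $\Gamma=D^{-1}\sum_{i\le D}|\gamma_i|^2$. The length and direction of a Gaussian vector are independent. So, with $\Gamma$ independent of $B$,
\begin{equation}\label{eq:polar}
\Gamma\,y^\dagger Xy\overset d=\sum_i(a_i-1/D)(|\gamma_i|^2-1),\qquad\Gamma B_{11}\overset d=W_1(a).
\end{equation}
Since $\E\Gamma^\ell\ge1$, the same moment bound holds with $\sigma^2=v(a)$. Polarization gives the bound on $\|X\|$. Clearly $\E X=0$.

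Eq.~\eqref{eq:cov} is immediate for $W_k(p)$. In the Haar case, Eq.~\eqref{eq:polar} and $\E\Gamma^2=1+2/(\beta D)$ give $\E X_{11}^2$. The other covariances follow from permutation symmetry and the identities $\tr(A-\I)=0$ and $\tr(A-\I)^2=D^2v$.

(ii) For $0\le\alpha<1/2$, Jensen's inequality gives $\E W_1(p)^{-\alpha}\le\E|\gamma_1|^{-2\alpha}<\infty$. By Eq.~\eqref{eq:polar} and $\E\Gamma^{-\alpha}\ge1$, this bounds $\E B_{11}^{-\alpha}$ in both cases. We have $f_z(B)\le B_{11}^{z_1}(\tr B)^{N-z_1}$ and $4z_1>-1/2$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:L2}
\E f_z(B)^2\le C_z .
\end{equation}
Near the identity, $r_j=1+X_{jj}-\sum_{i<j}|X_{ij}|^2+O(\|X\|^3)$. So the quadratic Taylor polynomial of $f_z$ is
\begin{equation}\label{eq:taylor}
q_z(X)=1+\sum_jz_jX_{jj}+\frac12\Big(\sum_jz_jX_{jj}\Big)^2-\sum_jz_j\Big(\frac12X_{jj}^2+\sum_{i<j}|X_{ij}|^2\Big).
\end{equation}
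By Eq.~\eqref{eq:cov}, $\E q_z(X)=1+\sigma^2[\kappa(z)+O(1/D)]$. Moreover
\[
|f_z(B)-q_z(X)|\le C\|X\|^3+f_z(B)\,\mathbf 1_{\|X\|>1/2}.
\]
By Eq.~\eqref{eq:L2} and Markov's inequality, the last term has mean at most $C(\E\|X\|^6)^{1/2}=O(\sigma^3)$. This proves the expansion. The same argument applies to $B_{11}^{-1/8}$, whose square also has bounded mean.

(iii) Using the same Gaussian vectors for all $p$, we have $\E\|W_k(p)-W_k(p')\|^2\le C\|p-p'\|^2$. For $k\ge2$ and $s=\min_{j\ge2}z_j$,
\[
f_z(W)\le(\det W)^s\prod_jW_{jj}^{z_j-s}.
\]
So $f_z$ is continuous on $\{W\ge0:W_{11}>0\}$, a set that contains $W_k(p)$ almost surely. Eq.~\eqref{eq:L2} gives uniform integrability, and hence $\phi_z$ is continuous. Continuity of $h_z$ at $0$ follows from (ii).

(iv) For $W=W_2(p)$ with $p\ne0$, we have $\E r_2=1-\E(|W_{12}|^2/W_{11})<1=\E r_1$. Put $s=1/10$. If $N=1$, H\"older's inequality gives $\phi_\zeta(p)=\E r_1^{1-s}r_2^s<1$.

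If $N=0$, let $Y=(r_2/r_1)^{\beta/4}$. Given the spectrum of $W$, the mean of $Y$ is either $0$ or a value of the spherical function $\varphi_0\le1$ recalled in App.~\ref{app:dense}. So $\E Y\le1$, and $Y$ is not almost surely $1$. Since $4s/\beta<1$, strict concavity gives $\phi_\zeta(p)=\E Y^{4s/\beta}<1$.

At the origin, $\kappa(\zeta)=2s^2/\beta-(1+2N/\beta)s<0$. Compactness now gives $\max h_\zeta<0$. Finally, $W_2(p)$ is singular for $p=u_1$, and almost surely nonsingular otherwise. \qed

\section{Completeness of the eigenfunctions}\label{app:dense}

Here we prove Lemma~\ref{lem:dense}. For positive definite $k\times k$ matrices $W$ and $z\in\mathbb C^k$, let $\Phi_z(W)=\E f_z(U^\dagger WU)$, with $U$ Haar. We use one classical fact \cite{Gan,Hel}; see Chap.~XIV of Ref.~\cite{FK} for these coordinates. For
\[
z_j=\tfrac\beta4(2j-k-1)+i\lambda_j,\qquad\lambda\in\mathbb R^k,\quad\sum_j\lambda_j=0,
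\]
the restriction $\varphi_\lambda$ of $\Phi_z$ to $\{\det W=1\}$ is Harish-Chandra's spherical function. It satisfies $|\varphi_\lambda|\le\varphi_0\le1$. A finite signed measure on $\{\det W=1\}$ that is invariant under $W\mapsto U^\dagger WU$ and annihilates every $\varphi_\lambda$ is zero.

Let $\pi$ be a finite signed measure on $\nabla$ that annihilates all admissible $\phi_z$. By the Hahn--Banach and Riesz theorems it suffices to show that $\pi=0$.

\subsection{Measures of bounded rank}

Suppose first that $\pi$ is carried by $\nabla_k$. We use induction on $k$. The case $k=1$ holds because $\nabla_1$ is a point and $\phi_{(N)}=1$.

Let $k\ge2$, and identify $p\in\nabla_k$ with a diagonal matrix. For admissible $z$ of length $k$, the function $\phi_z$ vanishes on $\nabla_{k-1}$. A square Gaussian matrix factors as $UR$, with $U$ Haar and independent of the upper triangular matrix $R$. So at full rank Eq.~\eqref{eq:mult} gives $\phi_z(p)=\E f_z(R^\dagger R)\,\Phi_z(p)$, with a finite positive prefactor.

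Let $\pi'$ be the full-rank part of $\pi$. Evaluate the $r_j$ on $U^\dagger pU$. Push the finite signed measure $r_1^N\,\pi'(\dd p)\,\dd U$ forward to $\mathbb R^{k-1}$ by the map $(\ln(r_j/r_1))_{j\ge2}$. The Laplace transform of the image at $(z_2,\dots,z_k)$ is $\int\Phi_z\,\dd\pi'$. It converges absolutely and vanishes on the open set of admissible $z$, so the image is zero. Consequently $\int\Phi_z\,\dd\pi'=0$ for every complex $z$ with $\sum_jz_j=N$ for which $\Phi_{\operatorname{Re}z}$ is bounded on $\nabla_k\setminus\nabla_{k-1}$.

This applies to $z_j=N/k+\frac\beta4(2j-k-1)+i\lambda_j$, since then
\[
\Phi_z(p)=(\det p)^{N/k}\,\varphi_\lambda\big(p/(\det p)^{1/k}\big).
\]
The map $p\mapsto p/(\det p)^{1/k}$ is injective on full-rank spectra of trace one. The uniqueness theorem gives $(\det p)^{N/k}\pi'=0$, and so $\pi'=0$. Thus $\pi$ is carried by $\nabla_{k-1}$, and it vanishes by induction.

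\subsection{Removing the rank constraint}

For $d\ge1$, define a Markov kernel from $\nabla$ to $\nabla_d$ by
\[
\Pi_df(p)=\E\big[(\tr W/d)^N\,f(W/\tr W)\big],\qquad W=W_d(p).
\]
Let $z$ have length $k$, and let $H$ be a $d\times k$ Gaussian matrix. By homogeneity, $\Pi_d\phi_z(p)=d^{-N}\E f_z(H^\dagger WH)$. This vanishes if $k>d$. Otherwise write $H=QR$. Given $H$, the matrix $Q^\dagger WQ$ has the law of $W_k(p)$. In both cases Eq.~\eqref{eq:mult} yields
\[
\Pi_d\phi_z=\phi_z(u_d)\,\phi_z .
\]
So $\pi\Pi_d$ annihilates all the $\phi_z$ and is carried by $\nabla_d$. By the previous subsection, $\pi\Pi_d=0$.

It remains to let $d\to\infty$. For fixed $p$ and $L$,
\[
\E\Big\|\frac Wd-\sum_{i\le L}p_i\frac{g_ig_i^\dagger}d\Big\|_{\rm HS}^2\le\frac1d+2\sum_{i>L}p_i^2 .
\]
The vectors $g_1/\sqrt d,\dots,g_L/\sqrt d$ become orthonormal in probability. By the Hoffman--Wielandt inequality, $\spec(W/d)\to p$ in probability. Also $\tr W/d\to1$ in $L^2$. Hence $\Pi_df\to f$ pointwise for $f\in C(\nabla)$, with $|\Pi_df|\le\max|f|$. Dominated convergence gives $\int f\,\dd\pi=\lim_d\int\Pi_df\,\dd\pi=0$. \qed

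\end{document}
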